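# A Short Proof and a Correction of the Dynamic Reverse-Waterfilling Bound for Parallel Gauss–Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stavrou, Skoglund and Tanaka stated a reverse-waterfilling lower bound on the total rate of sequential prefix-free codes for independent, identically distributed, time-varying Gauss–Markov processes under a total mean-squared error constraint. We show by a three-step example that the bound is false in general with the printed water levels. We correct the levels and prove the bound for every horizon and every number of processes. The proof uses Gaussian convolution, Kraft's and Jensen's inequalities, and a telescoping sum. By a known achievability result, the corrected bound is the best one that does not depend on the number of processes. It therefore equals the printed bound whenever the latter holds in all dimensions. A weighted form of the argument bounds the cost of rate-limited LQG control of such processes.

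## I. Introduction

When a dynamical system is tracked over a digital link, bits spent at one instant reduce the error at later instants too. Sequential coding [2] models this situation. For parallel Gauss–Markov processes, Stavrou, Skoglund and Tanaka [1, Theorem 1] give a lower bound on the total rate in the form of reverse-waterfilling over time. The other bounds of [1] are built on that theorem, and it is the subject of this paper.

### A. Literature review on converse bounds

*Converses via the nonanticipative rate distortion function.* This route goes back to [3], [4]; see also [5]. One bounds codeword lengths by directed information, restricts the test channels to Markov and then to Gaussian ones, and solves a constrained program in the error variances. Tanaka *et al.* [6] cast that program as a semidefinite program. The proof in [1] takes this route and quotes the solution of the scalar program from [7]. Gaussian replacement is also used in the recent work [8]. A different waterfilling formula, over spatial components, was refuted in [9].

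*Converses via entropy power.* The shortest earlier argument we know is that of Khina *et al.* [10, Theorem 1]. It treats fixed-length packets of prescribed rates by an induction that uses the Shannon lower bound and the entropy power inequality. To reach a waterfilling bound from there, one must still allow variable lengths and solve the allocation problem.

*Ideas borrowed here.* Bounding a rate through a test function is the classical dual method of rate distortion theory [11]. Kontoyiannis [12] combined it with Kraft's inequality, and Merhav [13] derives Shannon-type bounds from extensions of that inequality. Our backward recursion expresses the multiplier conditions of the program in [6]. Afrouzi and Yang [14] use a truncated recursion of the same kind in dynamic rational inattention.

### B. Contributions

**(1)** We prove the corrected form of [1, Theorem 1] for every horizon and dimension (Theorem 1). The complete proof is Appendix A.

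**(2)** We show that the correction is necessary (Proposition 1) and that it loses nothing (Corollary 1). Whenever the printed bound holds for all dimensions, it is the same number as ours.

**(3)** We obtain the corresponding bound for LQG control of parallel identical plants (Theorem 2).

*Discussion of the contributions.* The simplification comes from one explicit test function, which gives a rate bound that is *affine* in the distortions of the code. The optimal allocation is then verified by collecting coefficients. No entropy or mutual information appears. The proof needs no single-letter characterization, Gaussian optimality theorem, entropy power inequality or Karush–Kuhn–Tucker theorem.

Section II fixes the model, Sections III and IV treat estimation and control, and Sections V and VI close the paper. The two theorems are proved in the appendices.

**Notation.** We write $X_{1,t}=(X_1,\dots,X_t)$. The length of a binary word $s$ is $|s|$, and $\phi_v$ is the density of $\mathcal N(0,vI_p)$. Theorem numbers in [1] and [10] refer to the arXiv versions.

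## II. Known Results on Sequential Coding

**Source model.** Let $X_0=0$ and
$$
X_t=\alpha_{t-1}X_{t-1}+W_{t-1}\in\mathbb R^p,\qquad t=1,\dots,n. \tag{1}
$$
The $\alpha_t$ are real, and the $W_t\sim\mathcal N(0,\sigma_t^2I_p)$ are independent with $\sigma_t^2>0$. Thus $\sigma_0^2$ is the initial variance. Put $b_t^2=\alpha_t^2/\sigma_t^2$, with the conventions $\alpha_0=\alpha_n=0$ and $\sigma_n^2=1$.

**Definition 1** (Sequential code). At time $t$ the encoder sends a binary word $S_t=f_t(X_{1,t},S_{1,t-1})$ from a prefix-free set determined by $S_{1,t-1}$. The decoder outputs $Y_t=g_t(S_{1,t})$. The rates and distortions are
$$
R_t=\tfrac1p\,\mathbf E|S_t|,\qquad d_t=\tfrac1p\,\mathbf E\|X_t-Y_t\|^2 .
$$
We set $Y_0=0$ and $d_0=0$.

For a packet sequence $s=s_{1,n}$, write $|s|=\sum_t|s_t|$. Applying Kraft's inequality to $s_n$, then to $s_{n-1}$, and so on, gives
$$
\sum_s2^{-|s|}\le1, \tag{2}
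$$
where the sum runs over the packet sequences that the code allows.

The next result is used only to show that our bounds cannot be improved.

**Lemma 1** (Achievability [10, Theorem 1]). *Let $r_1,\dots,r_n\ge0$, $\Delta_0=0$ and $\Delta_t=(\alpha_{t-1}^2\Delta_{t-1}+\sigma_{t-1}^2)2^{-2r_t}$. For every $\epsilon>0$ there are a dimension $p$ and a sequential code for (1) with $R_t\le r_t+\epsilon$ and $d_t\le\Delta_t+\epsilon$ for all $t$.*

## III. Application in Quantized State Estimation

**Performance.** The quantity to be bounded is
$$
\mathcal R_p(D)=\inf\Big\{\sum_{t=1}^nR_t:\ \sum_{t=1}^nd_t\le nD\Big\}, \tag{3}
$$
where the infimum is over sequential codes. For $D\ge D_{\max}=\frac1{np}\sum_t\mathbf E\|X_t\|^2$, nothing need be sent and $\mathcal R_p(D)=0$. We therefore take $0<D\le D_{\max}$.

**Water levels.** Given $\theta>0$, define functions on $[0,\infty)$ backward in time by
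$$
G_n(x)=2\theta x,\qquad G_t(x)=2\theta x+\frac{b_t^2x}{1+b_t^2x}\,\min\big\{1,\ G_{t+1}(\alpha_t^2x+\sigma_t^2)\big\}. \tag{4}
$$
The level $\xi_t$ is the solution of $G_t(\xi_t)=1$. Remark 1 gives it in closed form.

**Allocation.** Starting from $D_0=0$, set
$$
\lambda_t=\alpha_{t-1}^2D_{t-1}+\sigma_{t-1}^2,\qquad D_t=\min\{\xi_t,\lambda_t\},\qquad R_t^*=\frac12\log_2\frac{\lambda_t}{D_t}. \tag{5}
$$

**Theorem 1** (Lower bound on (3)). *Consider the source (1), with any $n\ge1$ and $0<D\le D_{\max}$. The levels $\xi_t$ are well defined, and some $\theta>0$ gives $\sum_tD_t=nD$. For any such $\theta$ and every $p\ge1$,*
$$
\mathcal R_p(D)\ \ge\ \sum_{t=1}^nR_t^*. \tag{6}
$$
*Equivalently, $\mathcal R_p(D)=\sum_tR_t^{\rm op}$ for some numbers $R_t^{\rm op}\ge R_t^*$.*

The proof is in Appendix A.

**Remark 1** (Closed form of the levels). The positive root of $2\theta x+b^2x/(1+b^2x)=1$ is
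$$
\Xi(\theta,b^2)=\frac1{\theta+\sqrt{\theta^2+2\theta b^2}} .
$$
Let $a_{t,k}x+v_{t,k}$ be the result of applying the maps $x\mapsto\alpha_j^2x+\sigma_j^2$ for $j=t,\dots,k-1$ in turn, with $a_{t,t}=1$. Put $m_{t,k}=\sum_{j=t}^{k-1}a_{t,j}$. Backward substitution in (4) gives
$$
G_t(x)=\min_{t<k\le n+1}\Big\{2\theta m_{t,k}\,x+\frac{a_{t,k}x}{a_{t,k}x+v_{t,k}}\Big\}.
$$
Each term is strictly increasing in $x$, so
$$
\xi_t=\max_{t<k\le n+1}\Xi\big(\theta m_{t,k},\ a_{t,k}/v_{t,k}\big). \tag{7}
$$
The index $k$ can be read as the time of the next transmission.

### A. Comparison with the printed levels

Theorem 1 of [1] uses the allocation (5) with the levels
$$
\xi_t^\circ=\frac1{2b_t^2}\Big(\sqrt{1+2b_t^2/\theta}-1\Big)\quad(t<n),\qquad \xi_n^\circ=\frac1{2\theta}. \tag{8}
$$
That is, $\xi_t^\circ=\Xi(\theta,b_t^2)$, which also covers $b_t=0$. This is the term $k=t+1$ of (7), and it results from replacing the minimum in (4) by $1$. It overlooks that the constraint $D_{t+1}\le\lambda_{t+1}$ involves $D_t$.

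Write $\lambda_t^\circ,D_t^\circ,R_t^\circ$ for the allocation obtained from (8), with $\theta$ tuned so that $\sum_tD_t^\circ=nD$.

**Proposition 1** (Validity and failure of (8)).

*(i) Suppose that $\{t:\xi_t^\circ>\lambda_t^\circ\}=\{1,\dots,m\}$ for some $m\ge0$, the empty set included. Then the two allocations coincide for the same $\theta$, and (6) is the printed bound.*

*(ii) Let $n=3$, $\alpha_1=\alpha_2=1$, $(\sigma_0^2,\sigma_1^2,\sigma_2^2)=(1,\epsilon,4)$ with $0<\epsilon\le0.1$, and $D=4/3$. Then $\mathcal R_p(D)\le1$ for every $p$, whereas*
$$
\sum_tR_t^\circ>\tfrac14\log_2\tfrac1{4\epsilon}.
$$
*For $\epsilon=2^{-14}$, the printed lower bound thus exceeds 3 bits although 1 bit suffices.*

*Proof.* (i) We show by backward induction that $\xi_t=\xi_t^\circ$ for $t>m$. This holds for $t=n$. For $m<t<n$,
$$
\alpha_t^2\xi_t^\circ+\sigma_t^2=\lambda_{t+1}^\circ\ge\xi_{t+1}^\circ=\xi_{t+1}.
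$$
So the minimum in (4) equals $1$ at $x=\xi_t^\circ$, and $G_t(\xi_t^\circ)=1$. For $t\le m$, (7) gives $\xi_t\ge\xi_t^\circ>\lambda_t^\circ$. Forward induction in (5) now yields $D_t=D_t^\circ$ for all $t$.

(ii) Send nothing at times 1 and 2. At time 3, send the sign of each coordinate of $X_3$, and decode by conditional means. The total rate is $1$ and the total distortion is
$$
1+(1+\epsilon)+(1-2/\pi)(5+\epsilon)<2.1+0.37\cdot5.1<4=nD.
$$
In the printed allocation, $D_3^\circ<4<\lambda_3^\circ$, which forces $1/(2\theta)=D_3^\circ<4$. Since $\xi_1^\circ(1+\xi_1^\circ/\epsilon)=1/(2\theta)$, we get $D_1^\circ\le\xi_1^\circ<2\sqrt\epsilon$. Hence $R_1^\circ>\frac14\log_2\frac1{4\epsilon}$, and the other two rates are nonnegative. ∎

**Corollary 1** (Sharpness). *Under the assumptions of Theorem 1,*
$$
\inf_p\mathcal R_p(D)=\sum_tR_t^*\le\sum_tR_t^\circ .
$$
*So, for given source parameters and $D$, the printed bound holds for all $p$ if and only if it equals the bound (6).*

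*Proof.* Apply Lemma 1 with $r_t=R_t^*+\eta$, where $\eta>0$. By induction $\Delta_t\le2^{-2\eta}D_t$, so the code is feasible in (3) for small $\epsilon$. Letting $\epsilon$ and $\eta$ tend to zero gives $\inf_p\mathcal R_p(D)\le\sum_tR_t^*$. Theorem 1 gives equality. The same construction with $r_t=R_t^\circ+\eta$ gives $\inf_p\mathcal R_p(D)\le\sum_tR_t^\circ$. ∎

**Remark 2** (Meaning of $R_t^{\rm op}\ge R_t^*$). These inequalities describe a splitting of the total rate, which is also the quantity treated by the proof in [1]. They need not hold for the individual packets of an optimal code in a fixed dimension.

Take $p=1$, $n=2$ and $\alpha_1=\sigma_0^2=\sigma_1^2=D=1$. Both allocations give $D_1=\sqrt3-1$ and $R_1^*=R_2^*>0$. Sending nothing gives total distortion at least $3$, while sending the sign of $X_1$ gives $3-4/\pi<2$. A prefix-free set that contains the empty word contains no other word. Hence $\mathcal R_1(1)=1$, and every optimal code has $R_1=0$ or $R_2=0$.

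## IV. Application in Networked Control Systems

**Plant and controller.** Let $X_1=W_0$ and $X_{t+1}=\alpha_tX_t+\beta_tU_t+W_t$, with $\beta_t\in\mathbb R$ and the noise of (1). Packets are formed as in Definition 1, and $U_t$ is a function of $S_{1,t}$.

**Quadratic cost.** For scalars $Q_t\ge0$ and $N_t>0$, let
$$
J=\frac1p\,\mathbf E\Big\{\sum_{t=1}^nQ_t\|X_t\|^2+\sum_{t=1}^{n-1}N_t\|U_t\|^2\Big\}.
$$
Set $K_n=Q_n$, $c_n=0$ and, for $t<n$,
$$
M_t=\beta_t^2K_{t+1}+N_t,\quad L_t=\frac{\alpha_t\beta_tK_{t+1}}{M_t},\quad c_t=M_tL_t^2,\quad K_t=Q_t+\alpha_t^2K_{t+1}-c_t .
$$

**Theorem 2** (Lower bound on the cost). *Let $R>0$ and suppose that some $c_t>0$. In (4), replace the term $2\theta x$ of each $G_t$ by $2\theta c_tx$, and put $\xi_t=\infty$ when $c_t=0$. Then some $\theta>0$ gives $\sum_tR_t^*=nR$ in (5). For every $p$, every encoder and controller with $\sum_tR_t\le nR$ satisfy*
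$$
J\ \ge\ \sum_{t=1}^n\big(\sigma_{t-1}^2K_t+c_tD_t\big). \tag{9}
$$
*The right side is the infimum of $J$ over all $p$ and all such schemes.*

The proof is in Appendix B. If all $c_t$ vanish, identity (14) there shows that $U_t=0$ is optimal.

**Remark 3** (Relation to [1, Theorem 3]). That theorem is phrased through the levels (8) and an unweighted allocation. We do not claim its printed formula. Theorem 2 replaces it with the largest lower bound on the optimal cost that is independent of $p$.

## V. Discussion and Open Questions

### A. Fixed dimension

The infimum over $p$ in Corollary 1 need not be attained at a given $p$, as the example in Remark 2 shows. We do not determine $\mathcal R_p(D)$ for fixed $p$ in general, and we do not revisit the lattice upper bounds of [1].

### B. Individual rates

The converse in [10] describes the whole region of rate tuples, while our test function bounds their sum. We do not know whether an equally elementary argument gives the whole region.

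## VI. Conclusion

For parallel, identically distributed Gauss–Markov sources, the dynamic reverse-waterfilling bound follows from Kraft's inequality and one Gaussian identity. The water levels must account for later instants at which nothing is sent. With that correction, the bound holds in every dimension and is the best dimension-free one.

## Appendix A. Proof of Theorem 1

**Step 1: the allocation exists.** By backward induction, $G_t$ is continuous in $(x,\theta)$, strictly increasing in $x$, and satisfies
$$
2\theta x\le G_t(x)\le2\theta x+\frac{b_t^2x}{1+b_t^2x}.
$$
So $\xi_t$ exists, is unique and positive, and is continuous in $\theta$. The two bounds show that $\xi_t\to0$ as $\theta\to\infty$ and $\xi_t\to\infty$ as $\theta\to0$. Thus $\sum_tD_t$ is continuous in $\theta$, tends to $0$ as $\theta\to\infty$, and equals $nD_{\max}$ for small $\theta$. It therefore takes the value $nD$.

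**Step 2: a test function of mean one.** For sequences $x=x_{1,n}$ and $y=y_{1,n}$ in $\mathbb R^p$, with $x_0=y_0=0$, let
$$
Z(x,y)=\prod_{t=1}^n\frac{\phi_{D_t}(x_t-y_t)}{\phi_{\lambda_t}(x_t-\alpha_{t-1}y_{t-1})}.
$$
We claim that
$$
\mathbf E\,Z(X,y)=1\quad\text{for every fixed }y. \tag{10}
$$
Multiply $Z$, factor by factor, by the source density $\prod_t\phi_{\sigma_{t-1}^2}(x_t-\alpha_{t-1}x_{t-1})$. Since $\lambda_1=\sigma_0^2$, the first factor becomes $\phi_{D_1}(x_1-y_1)$. Now integrate over $x_1,\dots,x_{n-1}$ in this order, using the Gaussian convolution formula
$$
\int\phi_{D_t}(x_t-y_t)\,\phi_{\sigma_t^2}(x_{t+1}-\alpha_tx_t)\,dx_t=\phi_{\lambda_{t+1}}(x_{t+1}-\alpha_ty_t).
$$
Each integral cancels the next denominator. What remains is $\phi_{D_n}(x_n-y_n)$, whose integral is $1$. This proves (10).

**Step 3: an affine bound on the rate.** Take any code of finite total rate. We may assume $Y_t=\mathbf E\{X_t\mid S_{1,t}\}$, since this changes no rate and increases no distortion. Then
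$$
d_t\ \le\ \ell_t:=\tfrac1p\,\mathbf E\|X_t-\alpha_{t-1}Y_{t-1}\|^2=\alpha_{t-1}^2d_{t-1}+\sigma_{t-1}^2 . \tag{11}
$$
The inequality holds because $\alpha_{t-1}Y_{t-1}$ is a competing estimate of $X_t$. The last equality holds because $W_{t-1}$ is independent of $(X_{t-1},Y_{t-1})$.

Let $y(s)$ be the sequence decoded from the packets $s$, and let $S=S_{1,n}$. A sum of nonnegative terms dominates its term $s=S$, so (10) and (2) give
$$
\mathbf E\big\{2^{-|S|}Z(X,Y)\big\}\le\sum_s2^{-|s|}\,\mathbf E\,Z(X,y(s))\le1 .
$$
By Jensen's inequality and the formula for $\phi_v$,
$$
(\ln2)\,\mathbf E|S|\ \ge\ \mathbf E\ln Z(X,Y)=\frac p2\sum_{t=1}^n\Big(\ln\frac{\lambda_t}{D_t}+\frac{\ell_t}{\lambda_t}-\frac{d_t}{D_t}\Big). \tag{12}
$$

**Step 4: telescoping.** Put $\gamma_t=G_t(D_t)$. Since $G_t$ is increasing, $\gamma_t=\min\{1,G_t(\lambda_t)\}$. Evaluating (4) at $x=D_t$ and dividing by $D_t$ gives
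$$
\frac{\gamma_t}{D_t}-\frac{\alpha_t^2\gamma_{t+1}}{\lambda_{t+1}}=2\theta, \tag{13}
$$
where the second term is absent for $t=n$. Therefore
$$
\begin{aligned}
2\ln2\sum_t(R_t-R_t^*)
&\overset{(a)}\ge\sum_t\Big(\frac{\ell_t}{\lambda_t}-\frac{d_t}{D_t}\Big)
\overset{(b)}\ge\sum_t\gamma_t\Big(\frac{\ell_t}{\lambda_t}-\frac{d_t}{D_t}\Big)\\
&\overset{(c)}=\sum_t\gamma_t\Big(\frac{D_t-d_t}{D_t}-\frac{\alpha_{t-1}^2(D_{t-1}-d_{t-1})}{\lambda_t}\Big)\\
&\overset{(d)}=2\theta\sum_t(D_t-d_t).
\end{aligned}
$$
Here $(a)$ is (12). For $(b)$, either $\gamma_t=1$, or $\gamma_t<1$ and $D_t=\lambda_t$, in which case the bracket is nonnegative by (11). Equality $(c)$ uses $\lambda_t-\ell_t=\alpha_{t-1}^2(D_{t-1}-d_{t-1})$. Equality $(d)$ collects the coefficient of $D_t-d_t$ by (13).

If the code is feasible in (3), then $\sum_td_t\le nD=\sum_tD_t$, so the last line is nonnegative. This proves (6). ∎

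## Appendix B. Proof of Theorem 2

We may assume $J<\infty$, so that all states and controls in $J$ are square integrable. Completing the square gives
$$
Q_t\|x\|^2+N_t\|u\|^2+K_{t+1}\|\alpha_tx+\beta_tu\|^2=K_t\|x\|^2+M_t\|u+L_tx\|^2 .
$$
Take expectations at $(X_t,U_t)$, which is independent of $W_t$, and sum over $t<n$:
$$
J=\sum_{t=1}^n\sigma_{t-1}^2K_t+\frac1p\sum_{t=1}^{n-1}M_t\,\mathbf E\|U_t+L_tX_t\|^2. \tag{14}
$$
Let $d_t$ be the distortion of $Y_t=\mathbf E\{X_t\mid S_{1,t}\}$. Then $J\ge\sum_t(\sigma_{t-1}^2K_t+c_td_t)$, with equality for $U_t=-L_tY_t$.

The state at time $t$ differs from the uncontrolled process (1) by a function of $S_{1,t-1}$. The packets therefore form a sequential code for (1) with the same $R_t$ and $d_t$. Conversely, any code for (1) can be run inside the loop.

Now repeat Appendix A with the weights $c_t$. If $c_t>0$, the level $\xi_t$ behaves as in Step 1. If $c_t=0$, then $G_t$ is continuous, nondecreasing and below $1$, and $D_t=\lambda_t$. The sum $\sum_tR_t^*$ is continuous in $\theta$ and vanishes for small $\theta$. It tends to infinity with $\theta$, because $\lambda_t\ge\sigma_{t-1}^2$ and $D_t\le1/(2\theta c_t)$ whenever $c_t>0$. So it takes the value $nR$.

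Steps 2 and 3 are unchanged, and (13) holds with $2\theta c_t$ on the right. Step 4 then yields
$$
0\ \ge\ (\ln2)\sum_t(R_t-R_t^*)\ \ge\ \theta\sum_tc_t(D_t-d_t).
$$
Hence $\sum_tc_td_t\ge\sum_tc_tD_t$, which proves (9).

For the last claim, apply Lemma 1 with $r_t=(1-\eta)R_t^*$ and $\epsilon=\eta R$, where $0<\eta<1$, and use $U_t=-L_tY_t$. The total rate is at most $nR$. As $\eta\to0$ we have $\Delta_t\to D_t$, so the cost tends to the right side of (9). ∎
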